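# Nowhere analyticity of the density of states of a one-dimensional non-Hermitian Schrödinger equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the chain whose nearest-neighbour hopping amplitudes are independent, uniformly distributed phases. Its Lyapounov exponent $\gamma$ and density of states $\rho$ depend only on $|E|$. We prove that they are infinitely differentiable for $|E|>0$ but analytic at no point of the disc $|E|\le2$. On any interval $[E_1,E_2]$ with $0<E_1<E_2\le2$, the maximum of their $k$-th derivative is $r_+^{k^2+o(k^2)}$, where $r_+=(E_2+\sqrt{E_2^2+4})/2$. In particular $\rho$ is not analytic at $E=2/\sqrt3$, which answers a question of Derrida, Jacobsen and Zeitak. The singularities are produced by bound states of a chain with real couplings, and a 2-adic argument excludes cancellations between them.

## 1 Introduction

Random non-Hermitian chains have received much attention since the work of Hatano and Nelson [1]. One of the simplest, having no free parameter, is that of Feinberg and Zee [2],
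$$e^{i\theta_n}\psi_{n+1}+e^{i\chi_n}\psi_{n-1}=E\psi_n, \tag{1.1}$$
where all phases are independent and uniform. By Goldsheid and Khoruzhenko [3, Theorem 1.1], its Dirichlet eigenvalue distribution converges almost surely to $\rho=\Delta\gamma/2\pi$, where $\gamma$ is the Lyapounov exponent. Both quantities are rotation invariant, so for $E>0$
$$2\pi\rho=\gamma''+\gamma'/E. \tag{1.2}$$

Derrida, Jacobsen and Zeitak [4] studied (1.1) through the random map $r\mapsto|1/r+Ee^{i\varphi}|$. Its invariant distribution looks singular at
$$r_+(E)=\tfrac12\big(E+\sqrt{E^2+4}\big),$$
although they argued that the singularity is rounded. They also found a sharp peak of $\rho$ at $E=2/\sqrt3$ and attributed it to a bound state of one particular sample. They left open whether $\rho$ is analytic there.

The rigorous results known to us for related chains with continuous disorder give regularity: smoothness [5–7], and analyticity for suitable analytic distributions [6]. Analyticity also holds for products of positive matrices [8]. For bounded Hermitian disorder, Johri and Bhatt [9] saw apparent singularities numerically. For (1.1) we show that analyticity fails throughout the spectrum, and we find the exact rate of failure.

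**Theorem.** *The functions $\gamma$ and $\rho$ are $C^\infty$ on $(0,\infty)$. For all $0<E_1<E_2\le2$,*
$$\lim_{k\to\infty}\frac1{k^2}\log\max_{[E_1,E_2]}|\rho^{(k)}|=\lim_{k\to\infty}\frac1{k^2}\log\max_{[E_1,E_2]}|\gamma^{(k)}|=\log r_+(E_2). \tag{1.3}$$
*Hence neither function is analytic, or of any Gevrey class, on any subinterval of $[0,2]$. In particular neither is analytic at $2/\sqrt3$.*

The mechanism recalls the nowhere analytic distribution of Fabius [10], and Halperin's use of isolated defects (see [5]). The difficulty here is that contributions of different defects overlap and oscillate, and there is no parameter to vary.

In Section 2 we express the derivatives of $\gamma$ through those of the invariant distribution. In Section 3 we find a dense set of energies at which exactly one defect has a bound state. Section 4 locates the singularities of the invariant distribution at these energies, and Section 5 deduces (1.3). Two estimates are justified in the appendices. We use stationary phase and the basic calculus of pseudodifferential operators as in [11].

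## 2 The Lyapounov exponent and the invariant distribution

From now on $E>0$, $x=r_+(E)$ and $\lambda=x^2$, so that $E=x-1/x$. Brackets $\langle\cdot\rangle$ denote the average over $\omega=e^{i\varphi}$.

Let $p(z,E)$ and $f(\zeta,E)$ be the stationary densities in the plane of $z=\psi_n/\psi_{n-1}$ and $\zeta=1/z$. They are radial and satisfy
$$p=\mathcal Af,\quad f=Jp,\qquad \mathcal Ag(z)=\langle g(z+E\omega)\rangle,\quad Jg(\zeta)=|\zeta|^{-4}g(1/\zeta). \tag{2.1}$$
Near $\zeta=0$ it is better to write
$$f(\zeta)=\Big\langle|1+E\omega\zeta|^{-4}\,p\Big(\frac{\zeta}{1+E\omega\zeta}\Big)\Big\rangle. \tag{2.2}$$

### 2.1 Smoothness

Let $T=J\mathcal A$ act on the Sobolev spaces $H^K$ of densities on the Riemann sphere. It is bounded, being an average of Möbius transformations. On the plane, $\mathcal A$ is the multiplier $J_0(E|\xi|)$ and gains half a derivative. A density supported near $\infty$ is sent by $T$ near $0$. Hence $T^2$ maps $H^K$ to $H^{K+1/2}$, and invariant distributions are smooth.

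If $g$ is real, radial and invariant, so are its positive and negative parts. If nonzero, each has a support invariant under $|\zeta|\mapsto1/(E+|\zeta|)$, which therefore contains the circle $|\zeta|=1/x$. Its image under $\mathcal A$ is then positive wherever $\big||z|-E\big|<1/x<|z|+E$. This cannot hold for both parts, so $g$ has constant sign.

Since $T^2$ is compact, $1-T$ is therefore invertible on radial densities of mass zero in each $H^K$. The same compactness bounds the inverse locally uniformly in $E$. Thus $f$ exists and is unique. It is smooth in $E$, by
$$(1-T_{E'})(f_{E'}-f_E)=(T_{E'}-T_E)f_E.$$
Furstenberg's formula [12] reads $\gamma=\int p\log|z|=\int f\log|E+\zeta|$, so $\gamma$ and $\rho$ are smooth.

### 2.2 A formula for high derivatives

For smooth radial densities define the symmetric form
$$\mathcal B_E(g,g')=\iint\big(\log|E+\zeta+\zeta'|-\log|1+\zeta\zeta'|\big)\,g(\zeta)g'(\zeta').$$
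Under $f$, the variables $|\zeta|$ and $1/|E+\zeta|$ have the same law. Hence $\mathcal B_E(f,g')=\gamma(E)\int g'$.

Let $\tilde f$ be the Taylor polynomial of degree $k$ of $f(\cdot,E+\varepsilon)$ in $\varepsilon$. It has mass one, so
$$\mathcal B_{E+\varepsilon}(\tilde f,\tilde f)=\gamma(E+\varepsilon)+O(\varepsilon^{2k+2}).$$
This is Wigner's $2k+1$ rule for a functional of Bethe type.

Take the coefficient of $\varepsilon^{2k+1}$, to which the second logarithm does not contribute. In the term containing $\partial_E^if$ and $\partial_E^jf$, the kernel carries $l=(k-i)+(k-j)+1$ derivatives. Move $k-i$ and $k-j$ of them onto the two factors, and use
$$\frac{(k-i)!\,(k-j)!}{l!}=\int_0^1t^{k-i}(1-t)^{k-j}dt.$$
With $\partial_1=\partial/\partial\,\mathrm{Re}\,\zeta$ we obtain
$$\gamma^{(2k+1)}=\frac{(2k+1)!}{k!^2}\int_0^1\!dt\iint\big[(\partial_E-t\partial_1)^kf\big](\zeta)\,\big[(\partial_E-(1-t)\partial_1)^kf\big](\zeta')\,\mathrm{Re}\frac1{E+\zeta+\zeta'}. \tag{2.3}$$

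### 2.3 Growth of the derivatives of $f$

We often use the chain rule in the following form. Let $a$ and $\Phi$ range over a compact family of analytic maps. Suppose that $\sum_m|\partial_i\Phi_m|\le\ell$ for each $i$ at the point considered, with $\ell$ bounded below. For $|\alpha|=k$,
$$\partial^\alpha(a\,u\circ\Phi)=\sum_{|\beta|\le k}c_{\alpha\beta}\,(\partial^\beta u)\circ\Phi,\qquad\sum_{|\beta|=j}|c_{\alpha\beta}|\le C^{k-j+1}\binom kj\frac{k!}{j!}\,\ell^j. \tag{2.4}$$
This follows from the majorants $C/(1-Ct)$ for $a$ and $\ell t/(1-Ct)$ for the increment of $\Phi$. The terms with $j=k$ are obtained by freezing $a$ and $\Phi'$. Note that $\binom kj k!/j!\le k^{2(k-j)}$.

We also regard $f$ as an even function $f(s,E)$ of a real variable.

**Lemma 1.** (a) *Locally uniformly in $E>0$, the derivatives of order $k$ of $f$ and $p$ in all variables are bounded by $C^{k+1}\lambda^{k^2}(1+|\zeta|)^{-4}$. For integers $k\ge K\ge1$,*
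$$\|\partial_E^kf\|_{H^{-K}}\le C_K(CK)^k\lambda^{(k-K)^2}. \tag{2.5}$$
(b) *For each $E>0$ there are a compact interval $I\subset(0,\infty)$ and $c>0$ such that $\|\partial_s^kf\|_{L^2(I)}\ge c^k\lambda^{k^2}$ for large $k$.*

The two parts are proved in Appendices A and B. Part (a) and (2.3) give, locally uniformly in $E$,
$$|\gamma^{(k)}(E)|\le C^{k+1}r_+(E)^{k^2}. \tag{2.6}$$
For even orders, differentiate (2.3) once and integrate by parts.

## 3 Bound states of the real chain

The extreme phases give the maps $s\mapsto\sigma/(E+s)$, with $\sigma=\pm1$. For a finite word $w$ of signs, let $\zeta_w(E)$ be the image of the fixed point $\zeta_0=1/x$ under the successive maps. Put
$$W_w=\prod(x\zeta)^{-2},$$
the product being over the successive images $\zeta$. Leading plus signs change neither quantity and will be ignored.

Consider the equation
$$\psi_{j+1}=E\psi_j+\sigma_j\psi_{j-1} \tag{3.1}$$
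with finitely many $\sigma_j=-1$. Let $w$ consist of the signs up to $j$, and $w'$ of the remaining signs read backwards. The solution decaying on the left has $\sigma_j\psi_{j-1}/\psi_j=\zeta_w$. The solution decaying on the right has $-\psi_{j+1}/\psi_j=\zeta_{w'}$. When these ratios are finite, there is a bound state exactly if
$$E+\zeta_w+\zeta_{w'}=0. \tag{3.2}$$

Take the block $\sigma_1=\dots=\sigma_n=-1$, all other signs being positive. Write $\zeta_j,W_j$ for the quantities attached to its signs up to $j\in\mathbb Z$.

Let $E=2\cos\vartheta$, and define $\phi\in(-\pi/2,\pi/2)$ by $\cos\vartheta-\sin\vartheta\tan\phi=x$. The solution equal to $x^j$ for $j\le1$ is $\cos(j\vartheta+\phi)/\cos\phi$ on the block. If $n\vartheta+2\phi\in\pi\mathbb Z$, it is a bound state with $\psi_{n-j}^2=\psi_j^2$. The case $n=2$ gives the energy $2/\sqrt3$.

Call $E_*\in(0,2)$ *special* if this condition holds for an odd $n=2h+1\ge3$ and $\lambda$ is irrational.

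**Lemma 2.** *Special energies are dense in $(0,2)$. At a special energy:*

(a) *up to translation, the block is the only sequence with finitely many minus signs that has a bound state;*

(b) *no $\zeta_w$ equals $-E$, and no word maps $0$ to $-E$;*

(c) *for $0\le j<n$, the equality $\zeta_w=\zeta_j$ forces $w$ to consist of $j$ minus signs.*

*Proof.* Take any sequence with $n_-$ minus signs, the first at $1$ and the last at $N\ge3$. It has a bound state exactly if
$$x\psi_N+\sigma_N\psi_{N-1}=0,\qquad\text{where }\psi_0=1,\ \psi_1=x.$$
The left side is the continuant with diagonal $(x,E,\dots,E,x)$ and couplings $\sigma_1,\dots,\sigma_N$.

Expand it in the variables $\sigma_j-1\in\{0,-2\}$. The term of order zero is $x^{N+1}+x^{N-1}$. Each minus sign contributes $-2x^{N-1}$ at first order. Higher orders are divisible by 4 and have degree at most $N-3$. The lowest term, as $x\to0$, is $(\sigma_1-1)(\sigma_N-1)(-1/x)^{N-3}$. After multiplication by $x^{N-3}$ the condition becomes
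$$\lambda^{N-2}(\lambda+1-2n_-)+4\Pi(\lambda)=0,\qquad \Pi\in\mathbb Z[\lambda],\quad\deg\Pi\le N-3,\quad\Pi(0)=(-1)^{N-1}. \tag{3.3}$$
Sequences with $N\le2$ can only give integer $\lambda$.

A rational root of (3.3) is an integer, so irrationality excludes only finitely many energies. Since $\phi$ is bounded and continuous, special energies are dense.

At a special energy, (3.3) holds with $N=n_-=n$. Modulo 2 it reads $\lambda^{n-2}(\lambda+1)=0$, so only one of its roots is a 2-adic unit. The number $\lambda$ has at least two conjugates. We can therefore extend $|\cdot|_2$ to $\mathbb Q(x)$ so that $|\lambda|_2<1$.

For any sequence with a bound state, (3.3) now gives $|\lambda|_2^{N-2}=|4|_2$. Hence $N=n$. As $n-2$ is odd, $\lambda$ also has degree at least $n-2$ over $\mathbb Q$.

Subtract the polynomials (3.3) of this sequence and of the block, and divide by $\lambda$. The result has degree at most $n-3$ and vanishes at $\lambda$, so it is zero. Thus $n_-=n$, which proves (a).

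For a word of length $m$ starting with a minus sign, the same expansion gives $x^{m-1}\psi_{m+1}=\lambda^m+2\Pi_1(\lambda)$, with $\Pi_1\in\mathbb Z[\lambda]$ and $\Pi_1(0)=\pm1$. The equality $\zeta_w=-E$ means $\psi_{m+1}=0$. It would force $2m=n-2$, which is impossible. Also $|E|_2>1$, so both maps preserve $\{|s|_2<1\}$. This proves (b).

For (c), append $n-j$ minus signs to $w$ and use (a). ∎

The next lemma will identify the dominant part of (2.3). Primes on $\zeta_j$ denote derivatives in $E$.

**Lemma 3.** *At a special energy, the quantity*
$$D_j(t)=W_jW_{n-j}\,|t+\zeta_j'|\,|1-t+\zeta_{n-j}'|,\qquad j\in\mathbb Z,\ t\in[0,1],$$
*attains its maximum exactly at $(j,t)=(h,1)$ and $(h+1,0)$. This maximum is positive, and $1+\zeta_h'+\zeta_{h+1}'\ne0$.*

*Proof.* We have $W_j=\lambda^{-j}\psi_j^2$. Put $\epsilon_0=1$, $\epsilon_j=-\sigma_j\epsilon_{j-1}$ and $a_j=\epsilon_j\psi_j^2\zeta_j'$. Differentiating the recursion for $\zeta_j$ gives
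$$a_{j+1}=a_j+\epsilon_j\psi_j^2,\qquad a_j=-\frac{(-\lambda)^j}{1+\lambda}\quad(j\le0).$$
By reflection symmetry, $a_{j+1}+a_{n-j}=Q$, where
$$Q=\sum_{j\in\mathbb Z}\epsilon_j\psi_j^2=\sum_{j=0}^n\psi_j^2+2a_0>3.$$
Therefore $D_j(t)=\lambda^{-n}|\mu(Q-\mu)|$, with $\mu=(1-t)a_j+ta_{j+1}$.

Across the block $\mu$ increases strictly, by Lemma 2(b), and it equals $Q/2$ at $a_{h+1}$. Outside the block it stays within $1/2$ of $0$ or $Q$. Since $\frac12(Q+\frac12)<Q^2/4$, the maximum is as stated. Finally $1+\zeta_h'+\zeta_{h+1}'=Q/\psi_h^2$. ∎

## 4 Singularities of the invariant distribution

Fix a special energy $E_*$. Estimates of order $k$ are now made for $|E-E_*|\le k^{-2}$, where $\lambda(E)^{k^2}$ and $\lambda(E_*)^{k^2}$ are comparable.

### 4.1 Rates

For a family $g_k$ of functions of one real variable, put
$$[g]_K=\limsup_{k\to\infty}\ \sup\big(\lambda^{-k^2}\|g_k\|_{H^K}\big)^{1/k}.$$
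The supremum is over $E$ and any further indices. We call $[g]=[g]_0$ the *rate*.

Call the family *regular* if $[g]_K\le\lambda^{2K}e^{o(|K|)}$ as $K\to\pm\infty$. By Lemma 1(a), the derivatives of order $k$ of $f$, cut off to a compact subset of $s\ne0$, form a regular family.

Since $\log[g]_K$ is convex in $K$, every regular family satisfies
$$[g]_K=\lambda^{2K}[g]. \tag{4.1}$$
The following operations preserve regularity.

- An operator of order $m$, with Sobolev norms at most $A^k$ times a polynomial in $k$, multiplies the rate by at most $A\lambda^{2m}$. A smoothing operator gives rate zero.
- Replacing $g_k$ by $g_{k-1}$ multiplies the rate by at most $\lambda^{-2}$.
- A sum of polynomially many terms has at most the rate of the family of its terms.

Let $s\ne0$, and let $v=(v_s,v_E)\ne0$ be a direction in the $(s,E)$ plane. Choose another direction $e$ and define
$$R(s,v)=\inf_{\chi,\,\epsilon>0}\big[\chi\,\partial_v^{k-i}(\epsilon\partial_e)^if\big],\qquad 0\le i\le k, \tag{4.2}$$
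where $\chi$ is a cutoff equal to 1 near $s$.

By the binomial formula, $R$ is independent of $e$, absolutely homogeneous in $v$, and upper semicontinuous. By (2.4), it is invariant under analytic changes of the variable $s$ and under multiplication of $f$ by a nonvanishing analytic function.

**Lemma 4.** *Let $\Phi(s,E,\varphi)$ and $a(s,E,\varphi)$ be analytic near $(s_1,E_*,0)$, with $\varphi\in\mathbb R^m$ and $s_2=\Phi(s_1,E_*,0)\ne0$. For a cutoff $\chi$ near $0$ put*
$$\mathcal Pg(s)=\int\chi(\varphi)\,a\,g(\Phi,E)\,d\varphi.$$
(a) *If $\partial_\varphi\Phi\ne0$, the derivatives of $\mathcal Pf$ have rate zero near $s_1$.*

(b) *Suppose that $\varphi=0$ is a nondegenerate critical point for all $(s,E)$, and that $\partial_s\Phi\ne0$. Let $\tilde v=(\partial_v\Phi|_{\varphi=0},v_E)$, and let $\tilde R=R(s_2,\tilde v)$, with $\tilde v$ evaluated at $(s_1,E_*)$. Then*
$$\partial_v^k\,\mathcal Pf=\big(\mathcal P\,\partial_w^kf\big)\big|_{w=\tilde v(s,E)}+e_k.$$
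*Given $\epsilon>0$, on small enough neighbourhoods the two terms have rates at most $\lambda^{-m}\tilde R+\epsilon$ and $\lambda^{-m-2}\tilde R+\epsilon$. The same holds for the mixed derivatives in (4.2).*

*Proof.* Differentiate under the integral by (2.4). That estimate holds for nearby complex $(s,\varphi)$, so Cauchy's inequalities also bound the derivatives of the coefficients. In case (a), integration by parts in $\varphi$ shows that each term is a smoothing operator applied to a regular family.

In case (b), use bases $(v,\epsilon_1e)$ and $(\tilde v,\epsilon_2\tilde e)$ with $\epsilon_1\ll\epsilon_2\ll1$. Then $\ell$ is as close to 1 as we wish. By stationary phase, each term is a classical pseudodifferential operator of order $-m/2$ composed with the pull-back by $\Phi|_{\varphi=0}$. Its principal symbol involves only the coefficient at $\varphi=0$.

Freezing the top-order coefficients at $\varphi=0$ thus leaves an operator of order $-m/2-1$. The terms with $j<k$ in (2.4) gain a factor $\lambda^{-2}$ in rate. Now use (4.1). ∎

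### 4.2 Location of the singularities

Call a radius $s\in[0,\infty]$ *quiet* if, for every $\epsilon>0$, the derivatives of order $k$ of $f$ are $O(\epsilon^k\lambda^{k^2}(1+|\zeta|)^{-4})$ on some neighbourhood of the circle $|\zeta|=s$.

If $s$ is finite and nonzero and $R(s,v)=0$ for all $v$, then $|s|$ is quiet. This follows from compactness of the set of directions, polarisation, (4.1) and Sobolev's inequality.

**Lemma 5.** *The radii $0$ and $\infty$ are quiet. If $R(s,v)>0$, there is a word $w$ with $s=\zeta_w(E_*)$ and*
$$R(s,v)\le R_0\,W_w\,|v_s-\zeta_w'v_E|,\qquad R_0=R(\zeta_0,\partial_s). \tag{4.3}$$

*Proof.* We have
$$f(s)=s^{-4}\big\langle f(|1/s+E\omega|)\big\rangle. \tag{4.4}$$
The only critical angles are $\omega=\pm1$. By evenness they correspond to the two predecessors $s_\sigma=\sigma/s-E$. Lemma 4 and a partition of the circle give
$$R(s,v)\le\lambda^{-1}\max_\sigma R(s_\sigma,v_\sigma),\qquad v_\sigma=(-\sigma v_s/s^2-v_E,\ v_E), \tag{4.5}$$
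provided neither predecessor is $0$. Once $0$ is known to be quiet, (2.4) shows that a predecessor equal to $0$ can be omitted.

Suppose that $R(s,v)>0$ and that (4.5) is available along all backward orbits of $s$. Choosing a maximising predecessor each time, we get $(s_j,v_j)$ with
$$R(s,v)\le\lambda^{-j}R(s_j,v_j).$$

Put $b(s)=(x+|s|)^2$ and $\|v\|_s=|v_s|/b(s)$. This is an extremal norm in the sense of Barabanov [13]. Indeed,
$$\|v_j\|_{s_j}\le\lambda\kappa(s_j)\|v_{j-1}\|_{s_{j-1}}+|v_E|,\qquad\kappa(s)=\Big(\frac{1+x|E+s|}{x(x+|s|)}\Big)^2,$$
where $\kappa=1$ for $s\ge0$ and $\kappa<1$ for $s<0$.

Lemma 1(a), applied to $f$ and to $p$, gives $R(s,v)\le C(\|v\|_s+|v_E|)$ uniformly in $s$. Therefore $\lambda^{-j}\|v_j\|_{s_j}$ is eventually bounded above and below. It follows that $\kappa(s_j)\to1$.

If infinitely many $s_j$ were negative, a subsequence would tend to $0$ or $\infty$. One or two steps later it would tend to $-E$, where $\kappa<1$. So all late $s_j$ are positive, and the corresponding signs are $+$. The iterates of $s\mapsto1/(E+s)$ shrink $(0,\infty)$ to $\zeta_0$. Hence $s_j=\zeta_0$ for large $j$, and $s=\zeta_w$ for some $w$.

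Along the orbit, $v_j$ is the sum of $v_E(\zeta_0',1)$ and a multiple of $\partial_s$, once $j$ is large. That multiple has modulus $\lambda^jW_w|v_s-\zeta_w'v_E|$. Homogeneity and upper semicontinuity give (4.3).

By Lemma 2(b), the backward orbits of $-E$ avoid $0$, and $-E$ is not a $\zeta_w$. So $E$ is quiet. By (2.1) and (2.4), the derivatives of $p$ near $0$ then have arbitrarily small rate. By (2.1) and (2.2), both $\infty$ and $0$ are quiet. The argument now applies to every $s$. ∎

The ratio $W_wb(\zeta_w)/b(\zeta_0)$ is the product of $\kappa$ over the orbit, omitting its last point. If $\zeta_w\ne\pm\zeta_0$, this product contains $\theta=\kappa(-\zeta_0)<1$. Thus
$$R(s,b(s)\partial_s)\le\theta\,R(\zeta_0,b(\zeta_0)\partial_s)\qquad(s\ne\pm\zeta_0). \tag{4.6}$$

Everything above also holds, with the same proofs, when $E$ is frozen at $E_*$ and only spatial derivatives are taken. Denote the resulting rates by $R^\flat\le R$. Lemma 1(b), compactness and (4.3) show that $R^\flat(\zeta_0,\partial_s)>0$.

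### 4.3 Shape of the singularity at the fixed point

In the coordinate $y=(s-1/x)/(s+x)$, the map $s\mapsto1/(E+s)$ becomes $y\mapsto-y/\lambda$. The field $\partial_y$ is proportional to $b(s)\partial_s$. Put $\varrho=R(\zeta_0,\partial_y)>0$.

Iterate (4.4) twice, keeping only the angles near those that follow the fixed point. By Lemmas 2(c) and 5, the other predecessor of $\zeta_0$ is quiet. The discarded part therefore has arbitrarily small rate on a small enough neighbourhood.

What remains is an operator of Lemma 4(b), with $m=2$ and $\Phi|_{\varphi=0}=\lambda^2y$. Its Hessian has signature zero, because each step reverses orientation. Its principal part is thus
$$g\mapsto c(y,E)\,(|D|^{-1}g)(\lambda^2y),$$
with $c$ positive and analytic. On replacing $f$ by
$$u=f\prod_{j\ge1}\frac{c(\lambda^{-2j}y,E)}{c(0,E)},$$
we may replace $c(y,E)$ by $c=c(0,E)$.

Let $\chi(y)$ be a real cutoff, equal to 1 for $|y|\le\delta/\lambda$ and supported in $|y|\le\delta$. Define
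$$g_{k,i}=\chi\,\partial_y^{k-i}(\Lambda\partial_E)^iu,\qquad M_k=c^k\lambda^{k^2},\qquad\mathcal Ug(y)=\lambda\,(i\,\mathrm{sgn}(D)g)(\lambda^2y).$$
The operator $\mathcal U$ is real and unitary on $L^2$, and $\mathcal U^4$ is a pure dilation.

**Lemma 6.** *Take $\delta$ small and then $\Lambda>0$ small. Then $c(E_*)=\varrho$, and the families $yg_{k,0}$ and $g_{k,i}$ ($i\ge1$) have rates less than $\varrho$. Moreover,*
$$G_k=M_k^{-1}\mathcal U^{-k}g_{k,0}$$
*converges in $L^2$, uniformly for $|E-E_*|\le k^{-2}$, to a real function $F\ne0$.*

*Proof.* By (4.2) and (4.6), we can arrange that $\varrho\le[g]\le(1+\epsilon)\varrho$. We can also arrange that the same derivatives have rate at most $(\theta+\epsilon)\varrho$ on $\delta/\lambda\le|y|\le2\lambda^2\delta$. For small $\Lambda$, Lemma 1(a) gives $[g_{k,k}]\le\theta\varrho$.

Apply Lemma 4 and differentiate once more in $y$. With $\beta=2\lambda'(E)/\lambda$, we get for $0\le i\le k$
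$$g_{k+1,i}=c\,\lambda^{2(k-i)+1}\,\mathcal U\sum_{l=0}^i\binom il(\Lambda\beta y)^l\,g_{k,i-l}+e_{k+1,i}. \tag{4.7}$$
The errors are of four kinds:

- terms of lower order, which gain $\lambda^{-2}$;
- changes of cutoff, supported in the annulus above;
- the discarded part of (4.4);
- smoothing terms.

Hence $[e]<\theta_1\varrho$ for some $\theta_1\in(\theta,1)$.

Put
$$X_k=M_k^{-1}\max\big\{\delta^{-1}\|yg_{k,0}\|,\ \|g_{k,i}\|\ (i\ge1)\big\}.$$
Take $\Lambda$ so small that $1+\Lambda\delta|\beta|\le\lambda$. After localisation, $y\,\mathcal U-\lambda^{-2}\mathcal Uy$ is smoothing. So (4.7) gives, with $q=\theta_1\varrho/c(E_*)$,
$$X_{k+1}\le\lambda^{-1}X_k+Cq^k,\qquad\|G_{k+1}-G_k\|\le Cq^k. \tag{4.8}$$

It follows that $\varrho\le[g]\le\max(c(E_*),\theta_1\varrho)$. Thus $\varrho\le c(E_*)$ and $q<1$. Now $X_k$ and the increments of $G_k$ decay exponentially. Each fixed $G_k$ is continuous in $E$, which gives the stated convergence to $F=\lim G_k(E_*)$.

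It remains to show that $F\ne0$. Let $\varrho^\flat=R^\flat(\zeta_0,\partial_y)$, so that $0<\varrho^\flat\le\varrho$. We may assume that $\delta$ is also small enough for the frozen version of (4.7). At $E_*$ this gives
$$\|G_{k+1}-G_k\|\le C\big(\theta_1\varrho^\flat/c(E_*)\big)^k.$$
If $F=0$, summing from $k$ to infinity gives the same bound for $\|G_k\|$. Then $\varrho^\flat\le\theta_1\varrho^\flat$, a contradiction.

Thus $F\ne0$. Since the cutoff was arbitrarily small and $c(E_*)$ does not depend on it, this gives $\varrho\ge c(E_*)$. Hence $\varrho=c(E_*)$. ∎

## 5 Singularities of the Lyapounov exponent

Let $\Gamma_k(E)$ be the integral in (2.3), without its prefactor. For a sequence of numbers, the rate will mean $\limsup\sup_E(\lambda^{-2k^2}|\cdot|)^{1/k}$. Put
$$\mathsf R=\lambda^{-3}R_0^2D_h(1)>0.$$
We show that $\Gamma_k$ attains the rate $\mathsf R$.

### 5.1 Localisation

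We examine the contribution of a small neighbourhood of each point $(t,\zeta,\zeta')$ of the compact space $[0,1]\times S^2\times S^2$.

If $\zeta$ or $\zeta'$ is $0$ or $\infty$, its rate is arbitrarily small, by Lemmas 1(a) and 5.

Otherwise write $\zeta=se^{i\vartheta}$ and $\zeta'=s'e^{i\vartheta'}$, allowing negative $s,s'$. Expand both factors of (2.3) by (2.4). We obtain radial derivatives of $f$, paired through kernels
$$\mathcal K(s,s')=\iint A\;\mathrm{Re}\frac{1}{E+se^{i\vartheta}+s'e^{i\vartheta'}}\,d\vartheta\,d\vartheta'$$
with smooth amplitudes $A$. Insert
$$\mathrm{Re}\frac1Z=\frac1{2\pi i}\int\frac{\xi_1}{|\xi|^2}e^{i\xi\cdot Z}d^2\xi,\qquad\xi=\tau e^{i\alpha},$$
with $\tau$ real and $\alpha$ taken modulo $\pi$. The phase is
$$\tau\big(E\cos\alpha+s\cos(\vartheta-\alpha)+s'\cos(\vartheta'-\alpha)\big).$$
Its critical points in the three angles require $\zeta,\zeta'$ to be real, and they are nondegenerate.

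Hence $\mathcal K$ is smooth, and the rate is zero, unless $\zeta,\zeta'$ are real and $E_*+\zeta+\zeta'=0$.

In that case take $\vartheta,\vartheta'$ near $0$. Then $\mathcal K$ is the kernel of an operator of order $-3/2$, composed with the reflection $s'=-E-s$. Its principal symbol is a nonzero multiple of $A|_{\vartheta=\vartheta'=0}$.

At $\vartheta=0$, the top-order part of $(\partial_E-t\partial_1)^kf$ is $\partial_{v_t}^kf$, where $v_t=(-t,1)$. As in Lemma 4, the rate of the contribution is at most
$$\lambda^{-3}R(\zeta,v_t)\,R(\zeta',v_{1-t})+\epsilon. \tag{5.1}$$
Replacing the two factors by $\partial_{v_t}^kf$ and $\partial_{v_{1-t}}^kf$ makes an error with an extra factor $\lambda^{-2}$.

If the product in (5.1) is nonzero, Lemma 5 provides words $w,w'$ satisfying (3.2). By Lemma 2(a), they are the two halves of the block sequence, cut at some $j$. So (5.1) is at most $\lambda^{-3}R_0^2D_j(t)+\epsilon$.

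By Lemma 3, this is less than $\mathsf R$ for small $\epsilon$, except at
$$(1,\zeta_h,\zeta_{h+1})\quad\text{and}\quad(0,\zeta_{h+1},\zeta_h).$$
These two points are exchanged by the symmetry of (2.3).

Choose symmetric product cutoffs around them, and cover the rest by finitely many of the other neighbourhoods. Up to a term of rate less than $\mathsf R$, the integral $\Gamma_k$ is twice the contribution of the first point.

### 5.2 The dominant contribution

Let $j=h$ or $h+1$. Starting near $\zeta_j$, iterate (4.4) through $j$ minus signs and then $m$ plus signs. Here $m$ is large and $m+h$ is even. All other predecessors met on the way are quiet, by Lemmas 2(c) and 5.

Up to a part of arbitrarily small rate, we obtain $f=\mathcal P_ju$. The operator $\mathcal P_j$ is as in Lemma 4(b), and is elliptic of order $-(m+j)/2$.

Let $y_j(s,E)$ be the coordinate $y$ of the point reached by these steps. It vanishes on $s=\zeta_j(E)$, and at $E_*$
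$$|\partial_sy_j|=\frac{dy}{ds}(\zeta_0)\,\lambda^m\psi_j^2. \tag{5.2}$$
Let $v=v_t$ when $j=h$, and $v=v_{1-t}$ when $j=h+1$. Put $\nu=\partial_vy_j$, and let $\nu_j(t,E)$ be its value on $s=\zeta_j(E)$. For $t$ near 1 it is nonzero, by Lemma 3, and of size $\lambda^m$.

The main term of Lemma 4 is
$$\nu^k\sum_i\binom ki(\Lambda\nu)^{-i}\,\mathcal P_jg_{k,i}.$$
For large $m$, the factor $1+1/|\Lambda\nu|$ is close to 1. By Lemma 6, the terms with $i\ge1$ then have strictly smaller rate than the term $i=0$.

Next, $\nu^k-\nu_j^k$ is $y_j$ times a function whose derivatives grow with rate close to $|\nu_j|$. Also $y_j\mathcal P_j-\mathcal P_jy$ has lower order. The estimate of $yg_{k,0}$ therefore lets us replace $\nu$ by $\nu_j$:
$$\partial_v^kf=\nu_j^k\,\mathcal P_jg_{k,0}+e_k,\qquad[e]<\lambda^{-(m+j)}|\nu_j|\varrho=R_0W_j|v_s-\zeta_j'|. \tag{5.3}$$
The last two expressions are evaluated at $t=1$, $E=E_*$.

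The operators $\mathcal P_h$, $\mathcal P_{h+1}$ and $\mathcal K$ have total order $-2d$, where $d=(m+h+2)/2$ is an integer. Put $k'=k-d$. Up to a family of smaller rate, $g_{k,0}=\partial_y^dg_{k',0}$. We conclude that, up to a term of rate less than $\mathsf R$,
$$\Gamma_k=2\int_0^1\chi(t)\,(\nu_h\nu_{h+1})^kdt\ \int(\mathcal Qg_{k',0})(y)\;g_{k',0}(\Psi_E(y))\,dy. \tag{5.4}$$
Here $\mathcal Q$ is a classical operator of order zero, elliptic at $y=0$ and independent of $k$ and $t$. The map $\Psi_E$ sends $y_h(s,E)$ to $y_{h+1}(-E-s,E)$.

Since $\psi_h^2=\psi_{h+1}^2$, equation (5.2) and Lemma 3 give
$$\Psi_E(y)=\pm y+c_1(E-E_*)+O\big(y^2+(E-E_*)^2\big),\qquad c_1\ne0.$$

Let $k'\to\infty$ through multiples of 4, and take $E_k=E_*+\tau\lambda(E_*)^{-2k'}$ with $\tau$ fixed. By Lemma 6,
$$g_{k',0}(y)=M_{k'}\lambda^{k'}G_{k'}(\lambda^{2k'}y),\qquad G_{k'}\to F\ \text{ in }L^2.$$
After rescaling, the last integral of (5.4), divided by $M_{k'}^2$, converges to
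$$\int(q_0(D)F)(Y)\,F(\pm Y+c_1\tau)\,dY. \tag{5.5}$$
The principal symbol $q_0$ of $\mathcal Q$ at $y=0$ is a nonzero constant on each half-line.

As a function of $\tau$, (5.5) is the Fourier transform of an integrable function of modulus proportional to $|q_0||\hat F|^2$, since $F$ is real. It is therefore nonzero for some $\tau$, which we fix.

The integrand of the $t$-integral has constant sign. Its $k$-th root tends in modulus to the value of $|\nu_h\nu_{h+1}|$ at $t=1$, $E=E_*$. The modulus of (5.4), normalised by $\lambda^{2k^2}$, thus has $k$-th root tending to
$$|\nu_h\nu_{h+1}|\,\varrho^2\lambda^{-4d}=\mathsf R.$$
It dominates all the errors. For all large $k$ in an arithmetic progression, and some $c_2>0$, we have proved
$$|\gamma^{(2k+1)}(E_k)|\ge c_2^k\,r_+(E_*)^{4k^2},\qquad E_k\to E_*. \tag{5.6}$$

### 5.3 End of the proof

On a fixed interval, Taylor's formula and Markov's inequality for polynomials give
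$$\max_{j\le k}\|g^{(j)}\|_\infty\le(Ck)^{Ck}\big(\|g\|_\infty+\|g^{(k)}\|_\infty\big). \tag{5.7}$$
Take a special $E_*\in(E_1,E_2)$. By (5.7), the bound (5.6) extends to all orders:
$$\liminf_{k\to\infty}\frac1{k^2}\log\max_{[E_1,E_2]}|\gamma^{(k)}|\ge\log r_+(E_*).$$
Let $E_*\to E_2$, using Lemma 2. Together with (2.6), this proves (1.3) for $\gamma$.

By (1.2), that is $(E\gamma')'=2\pi E\rho$, and by (5.7), the maxima of $\rho^{(k)}$ and $\gamma^{(k+2)}$ bound each other up to factors and additive terms $(Ck)^{Ck}$. This proves (1.3) for $\rho$.

Derivatives of analytic or Gevrey functions grow at most like $e^{O(k\log k)}$, which gives the last assertions of the theorem. ∎

## 6 Discussion

The peak at $2/\sqrt3$ belongs to the defect of length two. Longer defects produce non-analyticities at a dense set of energies, and the growth of the derivatives is governed by the fixed point $r_+$ singled out in [4]. The theorem also shows that $\rho$ vanishes identically on no annulus in $|E|\le2$. Moreover, the small-$E$ series of [4] cannot sum to $\gamma$ on any interval. We have not proved that this series diverges.

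The energy $2/\sqrt3$ is not itself special, since $\lambda=3$ there. We reach it as a limit of special energies, so the proof does not describe the shape of the peak.

Arithmetic enters only through Lemma 2. It was used in a different way by Bourgain [14], to obtain regularity for Bernoulli potentials. It would be interesting to know what can replace it for models with arbitrary real parameters.

## Appendix A. Justification of Lemma 1(a)

Let $D$ denote $\partial_\zeta$ or $\partial_{\bar\zeta}$. Take $\delta$ small, $L=1/\delta$, and $B\ge1$ so large that $1+4/B\le x$. Put $b=(x+|\zeta|)^2$. Put $b_1=(1+x|z|)^2$, except on $|z|\le2\delta$, where we take the larger value $b_1=(x+E/2)^2$. Define
$$F_k=\max_{i+|\alpha|=k}B^{-i}\big\|b^{|\alpha|}D^\alpha\partial_E^if\big\|_{L^2(|\zeta|\le L+E+1)},$$
$$P_k=\max_{i+|\alpha|=k}(x/B)^i\big\|b_1^{|\alpha|}D^\alpha\partial_E^ip\big\|_{L^2(|z|\le L)}.$$

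Apply (2.4) to $f=Jp$ for $|\zeta|\ge\delta$, and to (2.2) for $|\zeta|\le\delta$. At each point rescale the coordinates by the weights. In both cases $\ell\le1$. For a large constant $C_1$ this gives
$$F_k\le CN_k,\qquad N_k=\sum_{j\le k}\big(C_1(k+1)^2\big)^{k-j}P_j. \tag{A.1}$$

To estimate $P_k$, write $\partial_\omega=\omega\partial_\zeta+\bar\omega\partial_{\bar\zeta}$, so that
$$D^\alpha\partial_E^ip=\sum_l\binom il\big\langle(\partial_\omega^lD^\alpha\partial_E^{i-l}f)(z+E\omega)\big\rangle. \tag{A.2}$$
If $|\alpha|+l\ge1$, the average is a sum of $2^l$ terms $\mathcal A_mDg$. Here $g$ is a derivative of $f$ of order $k-1$, $|m|\le l$, and $\mathcal A_m$ is the circular mean with weight $\omega^m$.

The multiplier of $\mathcal A_m$ is bounded by $C(1+l)(1+|\xi|)^{-1/2}$. For compactly supported $g$, therefore,
$$\|\mathcal A_mDg\|^2\le C(1+l)^2\|Dg\|\,\|g\|.$$
Only values at distance $E$ are used. Cutting off on the scale $1/k$, we get
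$$\|\mathcal A_mDg\|^2_{r\le|z|\le L}\le C(1+l)^2\big(\|Dg\|+k\|g\|\big)\|g\|,$$
with the norms on the right taken over $r-E-1/k\le|\zeta|\le L+E+1$.

Integrate in $r$ against $d(1+xr)^{4|\alpha|}$, add the case $r=0$, and use the Cauchy–Schwarz inequality. Since $1+x(s+E)=x(x+s)$, this yields
$$\big\|b_1^{|\alpha|}\mathcal A_mDg\big\|\le C(1+l)\,\lambda^{|\alpha|}B^{i-l}\sqrt{N_kN_{k-1}}.$$
On $|z|\le2\delta$ we use instead a cutoff near $|\zeta|=E$, where $b\ge(x+E/2)^2$. Since $x(1+4/B)\le\lambda$, these terms contribute at most $C\lambda^k\sqrt{N_kN_{k-1}}$ to $P_k$.

The remaining term is $\mathcal A\partial_E^kf$. Its squared norm on $|z|\le L$ is at most $CB^kF_k\|\partial_E^kf\|_{H^{-1}}$. Differentiating $f=Tf$ and inverting $1-T$ gives
$$\|\partial_E^kf\|_{H^{-K}}\le C_K\sum_{l\ge1}\binom kl\max_\omega\big\|\partial_\omega^l\partial_E^{k-l}f\big\|_{H^{-K}}. \tag{A.3}$$
The operator $\partial_\omega$ is smooth and of first order on the whole sphere. Also
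$$\big\|\partial_\omega^{l-1}\partial_E^{k-l}f\big\|_{H^0}\le C2^lB^{k-l}N_{k-1}.$$
On the disc this is (A.1). Near $\infty$ it follows from (2.4), applied to the $t$-derivatives of $|1+t\omega z|^{-4}p(z/(1+t\omega z))$.

Thus $\|\partial_E^kf\|_{H^{-1}}\le C(B+2)^kN_{k-1}$, and the remaining term obeys the same bound as the others. Altogether,
$$N_k\le C\lambda^k\sqrt{N_kN_{k-1}}+Ck^2N_{k-1}.$$
Hence $N_k\le C\lambda^{2k}N_{k-1}$, and $N_k\le C^{k+1}\lambda^{k^2}$. Sobolev's inequality and (2.4), applied to the inversion, give the pointwise bounds.

Finally, for any $B\ge1$, let $S_K(k)$ be the maximum of
$$B^{-i}\big\|\partial_{\omega_1}\cdots\partial_{\omega_{k-i}}\partial_E^if\big\|_{H^{-K}}.$$
We have $S_0(k)\le C^{k+1}\lambda^{k^2}$. Removing one spatial derivative, or using (A.3) if there is none, gives
$$S_K(k)\le C_K(1+1/B)^kS_{K-1}(k-1).$$
Iterating $K$ times with $B=K$ proves (2.5). ∎

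## Appendix B. Justification of Lemma 1(b)

We invert the circular mean. This shows that $f$ is either analytic or as irregular as claimed, and we then exclude the first possibility.

For $s>0$, equation (2.1) reads $p(s+E)=V_af(s)$, where
$$V_ag(s)=\int_0^{2E}\frac{a(s,t)\,g(s+t)}{\sqrt{t(2E-t)}}\,dt,\qquad a(s,t)=\frac{2(s+t)}{\pi\sqrt{(2s+t)(2s+t+2E)}}. \tag{B.1}$$
Take $L$ large, $L'=L+1+2E$ and $\delta=1/(L+1+E)$. Constants may depend on $L$.

### B.1 Inversion

For $\delta\le r\le L$ and any smooth amplitude $a_1$,
$$\|V_{a_1}g\|_{H^{1/2}(r,L+1)}\le C\|a_1\|_{C^5}\|g\|_{L^2(r,L')}, \tag{B.2}$$
$$\|g\|_{L^2(r,L)}\le C\|V_ag\|_{H^{1/2}(r,L+1)}+C\|g\|_{L^2(L,L')}. \tag{B.3}$$

To see this, extend the amplitudes so that they do not depend on $s$ outside a compact set, keeping $a(s,0)>0$. The symbol of $V_{a_1}$ and its $s$-derivatives are $O((1+|\xi|)^{-1/2})$. The operator is also causal, meaning that its value at $s$ uses only arguments at least $s$. This gives (B.2).

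For large $\mu$, the causal operator $e^{\mu s}V_ae^{-\mu s}(\mu-\partial_s)^{1/2}$ has symbol
$$\sqrt{\pi/2E}\,a(s,0)+O(1/\mu),$$
and the same error bound holds for the $s$-derivatives. It is inverted on $H^{1/2}$ by a Neumann series of causal terms. Apply the resulting causal inverse of $V_a$ to the part of $g$ in $(r,L)$, and use (B.2) for the part beyond $L$. This gives (B.3).

### B.2 The alternative

With $b(s)=(x+s)^2$, define
$$k!\,n_k=\|b^kf^{(k)}\|_{L^2(\delta,L)},\qquad k!\,n_k'=\|b^kf^{(k)}\|_{L^2(L,L')},\qquad k!\,q_k=\|b^kp^{(k)}(\cdot+E)\|_{L^2(\delta,L+1)}.$$
Apply (2.4) to $p=Jf$, for which $\ell=1/\lambda$. Apply it also to (4.4) on $(L,L')$, for which $\ell\le\theta_2<1$ when $L$ is large. We get
$$q_k\le C\sum_{j\le k}\binom kjC^{k-j}\lambda^{-j}n_j,\qquad n_k'\le C\sum_{j\le k}\binom kjC^{k-j}\theta_2^jn_j. \tag{B.4}$$

Differentiate (B.1) $k$ times by Leibniz' rule. Use (B.3) for the leading term and (B.2) for the others, together with $\|g\|_{H^{1/2}}^2\le C\|g\|_{L^2}\|g\|_{H^1}$. Integrate the squared inequality against $d(b(r)^{2k})$, adding a mass $b(\delta)^{2k}$ at $\delta$. The result is
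$$n_k\le C\Big(q_k+\sqrt{(k+1)q_kq_{k+1}}+n_k'\Big)+\sum_{j<k}C^{k-j+1}(n_j+n_j'). \tag{B.5}$$

Call $k$ an $\eta$-record if $n_k>0$ and $n_j\le\eta^{k-j}n_k$ for all $j\le k$. At such an index, (B.4) gives
$$q_k\le C(\lambda^{-1}+C\eta)^kn_k,\qquad q_{k+1}\le C\lambda^{-k}n_{k+1}+Ck(\lambda^{-1}+C\eta)^kn_k.$$
For $\eta\le\eta_0$ small and $k$ large, all terms of (B.5) not involving $n_{k+1}$ can be absorbed on the left. Hence
$$(k+1)\,n_{k+1}\ge c\,\lambda^{2k}(1+C\eta)^{-k}n_k. \tag{B.6}$$

If $f$ is not analytic on $(\delta,L)$, then $\eta_0^kn_k$ is unbounded, so there are arbitrarily large $\eta_0$-records. By (B.6), after a large one every index is a record, and $n_{k+1}/n_k$ grows exponentially.

Every large $k$ is then a $(1/k)$-record. So (B.6) gives $(k+1)n_{k+1}\ge c\lambda^{2k}n_k$, which proves Lemma 1(b) in this case.

### B.3 Exclusion of analyticity

Suppose instead that $f$ is analytic on $(\delta,L)$ for all large $L$. By (2.1) and (2.2), both $p$ and $f$ are then analytic on the whole sphere.

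Let $\alpha\in(0,\pi/2]$ be maximal such that $f(s)$ extends holomorphically to $|\arg s|<\alpha$. Since $p=Jf$, the function $p$ extends to the same sector, and (B.1) holds there.

Let $s_0\ne0$ lie on a boundary ray, and put $s_1=s_0+E$, which lies inside the sector. Split (B.1) at the point $s+t=s_1$. The first part is
$$H(s)=\int_s^{s_1}\frac{a_2(s,r)f(r)}{\sqrt{r-s}}\,dr,$$
where $a_2$ is holomorphic and nonzero near $[s_0,s_1]^2$.

The second part and $p(s+E)$ are holomorphic near $[s_0,s_1)$, so $H$ is too. Near $s_1$, the function $H$ is $\sqrt{s_1-s}$ times a holomorphic function. Therefore
$$\int_s^{s_1}\frac{H(r)}{\sqrt{r-s}}\,dr=\int_s^{s_1}K(s,r)f(r)\,dr$$
extends holomorphically to a convex neighbourhood of $[s_0,s_1]$. The kernel $K$ is holomorphic, with $K(s,s)=\pi a_2(s,s)\ne0$.

Differentiating gives a Volterra equation of the second kind. Its solution is holomorphic on that neighbourhood, so $f$ extends across $s_0$.

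Since $f$ is also holomorphic at $0$ and $\infty$, it extends to a larger sector. This contradicts maximality if $\alpha<\pi/2$. If $\alpha=\pi/2$, evenness makes $f$ entire. As it vanishes at infinity, it is zero, which is absurd. ∎
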